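\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}

\title{Accelerating the residual-based tensor Kaczmarz method\\ by momentum alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual-based Kaczmarz method for consistent t-product systems contracts the squared error by $1-q$ per step, where $q$ has the order of the inverse squared condition number. The existing analysis of its heavy ball version gives no better factor. It is shown that the momentum parameters alone, with the step size unchanged, can replace $q$ by $\sqrt q$. If the extreme nonzero singular values are known and an even number $k$ of steps is fixed in advance, an explicit rule gives relative squared error at most $4e^{-k\sqrt q}$. More generally, given a compact set of positive numbers containing the nonzero squared singular values, $2n$ steps attain its minimax polynomial bound of degree $n$. In the worst case, no momentum rule can save more than half of these steps. One variant needs only an upper bound on the singular values, and another controls every iterate, both at the price of logarithmic terms. The results assume exact arithmetic, and the momentum parameters may be large or negative.
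\end{abstract}

\noindent\textbf{Keywords.} Tensor equations, t-product, Kaczmarz method, momentum, Chebyshev acceleration.

\section{Introduction}

The problem studied here is the consistent tensor linear system
\begin{equation}\label{sys}
\A*\X=\B,
\end{equation}
with $0\ne\A\in\mathbb R^{n_1\times n_2\times n_3}$, $\X\in\mathbb R^{n_2\times\ell\times n_3}$ and $\B\in\mathbb R^{n_1\times\ell\times n_3}$. The product $*$ is the t-product of Kilmer and Martin \cite{KM}. Such systems occur in image deblurring and tensor recovery \cite{CQ}.

Ma and Molitor \cite{MM} extended the randomized Kaczmarz method to \eqref{sys}. Later variants use adaptive momentum \cite{LLY} or Gearhart--Koshy acceleration \cite{WSHX}. Building on the surrogate hyperplane method \cite{WY} and on Polyak's momentum \cite{Pol}, Ji, Sun and Yin \cite{JSY} introduced the iteration
\begin{equation}\label{hb}
\X_{k+1}=\X_k+\alpha_k\A^T*\eta_k+\gamma_k(\X_k-\X_{k-1}),\qquad
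\alpha_k=\frac{\|\eta_k\|_F^2}{\|\A^T*\eta_k\|_F^2},
\end{equation}
where $\eta_k=\B-\A*\X_k$. For $\gamma_k=0$, their Theorem 3.1 states that
\begin{equation}\label{old}
\|\X_k-\X_*\|_F^2\le(1-q)^k\|\X_0-\X_*\|_F^2,\qquad
q=\frac{4\sigma_{\min}^2\sigma_{\max}^2}{(\sigma_{\min}^2+\sigma_{\max}^2)^2}.
\end{equation}
Here $\X_*$ is the minimum norm solution, $\X_0\in\mathrm{Range}(\A^T)$, and $\sigma_{\min},\sigma_{\max}$ are the extreme nonzero singular values of $\mathrm{bcirc}(\A)$. The same factor appears for Polyak-type steps in \cite{BTA}. Theorem 3.2 of \cite{JSY} allows momentum below a threshold $\gamma_*\le q/4$, but its proof gives no factor below $1-q$. The greedy extension \cite{LSSY} also treats momentum as a perturbation.

The known accelerated methods change the step size. Optimizing both coefficients in \eqref{hb} gives Craig's conjugate gradient method \cite{Craig}; see \cite{GTD,ZHSX}. Chebyshev step sizes \cite{Young,Gon} reach the same worst-case order. Adding momentum to an unchanged Polyak step was observed to be unstable in \cite{OL}, where the step is damped instead. No accelerated rate appears to have been published for \eqref{hb} itself.

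In this paper, a rule for $\gamma_k$ is given that accelerates \eqref{hb} with no additional tensor operations. If $\sigma_{\min}$ and $\sigma_{\max}$ are known and an even $k$ is prescribed, it improves \eqref{old} to
\[
\|\X_k-\X_*\|_F^2\le4e^{-k\sqrt q}\,\|\X_0-\X_*\|_F^2 .
\]
The number of steps for relative error $\epsilon$ thus drops from $O(q^{-1}\log(1/\epsilon))$ to $O(q^{-1/2}\log(1/\epsilon))$. The main tool is a comparison theorem: in the worst case, two steps of the method do at least as well as one Richardson step of any chosen length, applied to a scalar problem whose eigenvalue may increase with time. No momentum rule can beat Craig's method, which minimizes the error over the same Krylov space. The new rule comes within a factor two of its worst-case iteration count. Exact arithmetic is assumed throughout.

Section \ref{s2} collects notation and a classical fact about polynomials. The momentum rule and its analysis are in Section \ref{s3}. Section \ref{s4} gives three examples, one of which shows that the adaptive rule of \cite{JSY} can diverge. Section \ref{s5} concludes.

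\section{Preliminaries of tensors and polynomials}\label{s2}

Let $\mathrm{bcirc}(\A)$ be the block circulant matrix whose first block column consists of the frontal slices of $\A$. The map $\mathrm{unfold}$ stacks frontal slices vertically, and $\mathrm{fold}$ is its inverse.

\begin{definition}[t-product and transpose \cite{KM}]
The t-product is
\[
\A*\X=\mathrm{fold}(\mathrm{bcirc}(\A)\,\mathrm{unfold}(\X)),
\]
and $\A^T$ is the tensor with $\mathrm{bcirc}(\A^T)=\mathrm{bcirc}(\A)^T$.
\end{definition}

The entrywise inner product satisfies $\langle\A*\X,\mathcal Y\rangle=\langle\X,\A^T*\mathcal Y\rangle$. Hence $H\mathcal Z=\A^T*\A*\mathcal Z$ defines a self-adjoint positive definite operator on
\[
\mathrm{Range}(\A^T)=\{\A^T*\mathcal Y:\mathcal Y\in\mathbb R^{n_1\times\ell\times n_3}\}.
\]
This space contains exactly one solution of \eqref{sys}, namely $\X_*$. Fix an orthonormal eigenbasis $\{\V_i\}$ of $H$ with eigenvalues $\lambda_i$. The set $\Lambda$ of these eigenvalues consists of the nonzero squared singular values of $\mathrm{bcirc}(\A)$. The letters $\mu$ and $L$ denote positive bounds with $\Lambda\subset[\mu,L]$, and $\kappa=L/\mu$. For the exact bounds, $q=4\kappa/(1+\kappa)^2$.

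\begin{definition}[weighted seminorm]
For $w:\Lambda\to[0,\infty)$ and $\E=\sum_ie_i\V_i$, put $\|\E\|_w^2=\sum_iw(\lambda_i)e_i^2$.
\end{definition}

\begin{definition}[minimax bound]
For a compact set $\Sigma\subset(0,\infty)$, put
\[
\varepsilon_n(\Sigma)=\min\Big\{\max_{\lambda\in\Sigma}|p(\lambda)|:\ \deg p\le n,\ p(0)=1\Big\}.
\]
\end{definition}

The next lemma is the alternation theorem for the Haar system $\lambda,\dots,\lambda^n$, together with its classical Chebyshev case \cite{Cheney,Young}.

\begin{lemma}\label{alt}
Let $\Sigma$ have more than $n\ge1$ points. Then $\varepsilon_n(\Sigma)>0$, and the minimizer takes the values $\pm\varepsilon_n(\Sigma)$ with alternating signs at some points $s_0<\dots<s_n$ of $\Sigma$. It therefore has $n$ simple zeros $t_j\in(s_{j-1},s_j)$. For $\Sigma=[\mu,L]$, one has $s_0=\mu$, $s_n=L$ and
\begin{equation}\label{cheb}
t_j=\frac{L+\mu}2-\frac{L-\mu}2\cos\frac{(2j-1)\pi}{2n},\qquad
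\varepsilon_n=\frac{2\varrho^n}{1+\varrho^{2n}},\qquad
\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation}
\end{lemma}

\section{Accelerated residual-based tensor Kaczmarz methods}\label{s3}

Throughout this section, \eqref{sys} is consistent, $\X_{-1}=\X_0\in\mathrm{Range}(\A^T)$ and $\E_k=\X_k-\X_*$. If $\eta_k=0$, then $\X_k=\X_*$, and all later iterates are taken equal to $\X_*$. Otherwise \eqref{hb} reads
\begin{equation}\label{err}
\E_{k+1}=(I-\alpha_kH)\E_k+\gamma_k(\E_k-\E_{k-1}),\qquad
\alpha_k=\alpha(\E_k):=\frac{\langle\E_k,H\E_k\rangle}{\|H\E_k\|_F^2}.
\end{equation}

Take a step of size $\alpha$ without momentum, followed by a step of size $\alpha'$ with momentum $\gamma$. Together they multiply the error by $P(H)$, where
\[
P(\lambda)=(1-\alpha\lambda)(1-\alpha'\lambda)-\gamma\alpha\lambda .
\]
Both step sizes are known when $\gamma$ is chosen. So $P$ can be made to vanish at any prescribed $t>0$, called a \emph{node}, by taking $\gamma=(1-\alpha t)(1-\alpha't)/(\alpha t)$. Comparing constant and leading coefficients then gives
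\begin{equation}\label{fac}
P(\lambda)=(1-\lambda/t)(1-\omega\alpha\lambda),\qquad\omega=\alpha't .
\end{equation}
The second factor is a relaxed Kaczmarz step, which will be shown to be harmless for $\omega\le2$. For $\omega>2$, the step $\alpha'$ is long enough to do the work of the node without momentum. This leads to Algorithm \ref{alg}.

\begin{algorithm}[!htbp]
\caption{Residual-based tensor Kaczmarz method with node momentum}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\A$, $\B$, $\X_{-1}=\X_0\in\mathrm{Range}(\A^T)$ and nodes $t_1,t_2,\ldots>0$.
\FOR{$k=0,1,2,\ldots$}
\STATE Compute $\eta_k=\B-\A*\X_k$, and stop if $\eta_k=0$.
\STATE Compute $\alpha_k=\|\eta_k\|_F^2/\|\A^T*\eta_k\|_F^2$ and
\[
\gamma_k=\begin{cases}
\dfrac{(1-\alpha_{k-1}t_j)(1-\alpha_kt_j)}{\alpha_{k-1}t_j},&\text{if }k=2j-1\text{ and }\alpha_kt_j\le2,\\[2mm]
0,&\text{otherwise.}
\end{cases}
\]
\STATE Update $\X_{k+1}=\X_k+\alpha_k\A^T*\eta_k+\gamma_k(\X_k-\X_{k-1})$.
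\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis starts from the fact that a relaxed step decreases the error in a whole family of seminorms.

\begin{lemma}\label{weight}
Let $w:\Lambda\to[0,\infty)$ be nonincreasing, $\E=\sum_ie_i\V_i\ne0$, $\alpha=\alpha(\E)$ and $0\le\omega\le2$. Then
\[
\|(I-\omega\alpha H)\E\|_w^2\le\sum_iw(\lambda_i)\big(1-\omega(2-\omega)\alpha\lambda_i\big)e_i^2\le\|\E\|_w^2 .
\]
\end{lemma}

\begin{proof}
Put $a_i=\alpha\lambda_i$. The definition of $\alpha$ gives $\sum_ia_i(a_i-1)e_i^2=0$, so some $a_i$ is at most $1$. Let $c=\min\{w(\lambda_i):a_i\le1\}$. Since $w$ is nonincreasing, $(w(\lambda_i)-c)(a_i-1)\le0$ for every $i$. Therefore
\[
\sum_iw(\lambda_i)a_i(a_i-1)e_i^2=\sum_i(w(\lambda_i)-c)a_i(a_i-1)e_i^2\le0 .
\]
The claim follows from $(1-\omega a)^2=1-\omega(2-\omega)a+\omega^2a(a-1)$.
\end{proof}

For a list of nodes $\mathbf t=(t_1,\dots,t_n)$ and $\lambda\in\Lambda$, define
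\begin{equation}\label{phi}
\Phi_{\mathbf t}(\lambda)=\max\Big\{\prod_{j=1}^n\Big|1-\frac{\xi_j}{t_j}\Big|:\ \lambda\le\xi_1\le\dots\le\xi_n,\ \ \xi_j\in\Lambda\Big\},
\end{equation}
with $\Phi=1$ for the empty list. The comparison theorem can now be stated.

\begin{theorem}\label{comp}
For any positive nodes and any $n\ge0$, Algorithm \ref{alg} satisfies
\[
\|\E_{2n+1}\|_F\le\|\E_{2n}\|_F\le\|\Phi_{(t_1,\dots,t_n)}(H)\,\E_0\|_F .
\]
\end{theorem}

\begin{proof}
It may be assumed that $\E_{2n}\neq0$. The first inequality is Lemma \ref{weight} with $w=1$ and $\omega=1$. For the second, put $w_j=\Phi_{(t_{j+1},\dots,t_n)}^2$. Each $w_j$ is nonincreasing, $w_n=1$, and
\[
(1-\lambda/t_j)^2w_j(\lambda)\le w_{j-1}(\lambda)\qquad(\lambda\in\Lambda).
\]
It suffices to prove $\|\E_{2j}\|_{w_j}\le\|\E_{2j-2}\|_{w_{j-1}}$ for $1\le j\le n$. Write $\alpha=\alpha_{2j-2}$, $\alpha'=\alpha_{2j-1}$ and $\omega=\alpha't_j$.

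If $\omega\le2$, then \eqref{fac} and Lemma \ref{weight} give
\[
\|\E_{2j}\|_{w_j}\le\|(I-\omega\alpha H)\E_{2j-2}\|_{w_{j-1}}\le\|\E_{2j-2}\|_{w_{j-1}} .
\]
If $\omega>2$, neither step has momentum, and $1-\alpha'\lambda\le1-2\lambda/t_j\le(1-\lambda/t_j)^2$. Let $e_i$ be the coordinates of $\E_{2j-1}$. Applying Lemma \ref{weight} with relaxation $1$ to each of the two steps yields
\[
\|\E_{2j}\|_{w_j}^2\le\sum_iw_j(\lambda_i)(1-\alpha'\lambda_i)e_i^2
\le\|\E_{2j-1}\|_{w_{j-1}}^2\le\|\E_{2j-2}\|_{w_{j-1}}^2 .\qedhere
\]
\end{proof}

For Richardson's iteration, only constant sequences $\xi_1=\dots=\xi_n$ would occur in \eqref{phi}. The following lemma gives a condition under which nondecreasing sequences cost nothing more.

\begin{lemma}\label{touch}
Let $0<t_1<\dots<t_n$ and $p(\lambda)=\prod_j(1-\lambda/t_j)$. Let $\varphi\ge0$ be nonincreasing on $(0,\infty)$, with $|p|\le\varphi$ on $\Lambda$. Suppose that for each $1\le j<n$ some $s_j\in(t_j,t_{j+1})$ satisfies $|p(s_j)|\ge\varphi(s_j)$. Then $\Phi_{(t_1,\dots,t_n)}\le\varphi$ on $\Lambda$.
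\end{lemma}

\begin{proof}
Put $p_j(\lambda)=\prod_{i>j}(1-\lambda/t_i)$. It is first shown that, for $\xi\le\xi'$ in $\Lambda$ and $1\le j\le n$,
\begin{equation}\label{merge}
|1-\xi/t_j|\,|p_j(\xi')|\le\max\{|p_{j-1}(\xi)|,|p_{j-1}(\xi')|\}.
\end{equation}
If $\xi\ge t_j$, this follows from $|1-\xi/t_j|\le|1-\xi'/t_j|$. If $\xi<t_j$, it is enough to prove $|p_j(\xi')|\le p_j(\xi)$. This is trivial for $j=n$. It also holds for $\xi'\le t_{j+1}$, because $p_j$ is nonnegative and decreasing on $[0,t_{j+1}]$. In the remaining case $\xi<t_j<s_j<t_{j+1}<\xi'$. Then $|p(\xi')|\le\varphi(s_j)\le|p(s_j)|$, so
\[
|p_j(\xi')|=\frac{|p(\xi')|}{\prod_{i\le j}(\xi'/t_i-1)}
\le\frac{|p(s_j)|}{\prod_{i\le j}(s_j/t_i-1)}=p_j(s_j)\le p_j(\xi).
\]
This proves \eqref{merge}. Backward induction on $j$ now gives
\[
\Phi_{(t_j,\dots,t_n)}(\lambda)\le\max\{|p_{j-1}(\xi)|:\xi\in\Lambda,\ \xi\ge\lambda\}.
\]
For $j=1$, the right side is at most $\varphi(\lambda)$.
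\end{proof}

The main result follows by using the zeros of a minimax polynomial as nodes.

\begin{theorem}\label{main}
Let $\Sigma\subset(0,\infty)$ be a compact set that contains $\Lambda$ and has at least $n\ge1$ points. Run Algorithm \ref{alg} with the zeros of the minimizer of $\varepsilon_n(\Sigma)$ as nodes, in increasing order. Then
\begin{equation}\label{minimax}
\|\X_{2n}-\X_*\|_F\le\varepsilon_n(\Sigma)\,\|\X_0-\X_*\|_F .
\end{equation}
In particular, for the nodes \eqref{cheb} with $\mu=\sigma_{\min}^2<L=\sigma_{\max}^2$, and for $k=2n$,
\begin{equation}\label{new}
\|\X_k-\X_*\|_F^2\le4\Big(\frac{\sigma_{\max}-\sigma_{\min}}{\sigma_{\max}+\sigma_{\min}}\Big)^k\|\X_0-\X_*\|_F^2
\le4e^{-k\sqrt q}\,\|\X_0-\X_*\|_F^2 .
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{touch} applies with the constant function $\varphi=\varepsilon_n(\Sigma)$. If $\Sigma$ has more than $n$ points, its hypotheses follow from Lemma \ref{alt}. If $\Sigma$ has exactly $n$ points, these are the nodes and $\varphi=0$, so the hypotheses are trivial. Theorem \ref{comp} then gives \eqref{minimax}. Finally, \eqref{new} follows from $\varepsilon_n\le2\varrho^n$ and
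\[
\varrho^2=\frac{1-\sqrt q}{1+\sqrt q}\le e^{-2\sqrt q}.\qedhere
\]
\end{proof}

If $\sigma_{\min}=\sigma_{\max}$, the first step already solves the system. Otherwise, with $c=\sigma_{\max}/\sigma_{\min}$, the inequality $\varrho<1-q$ is equivalent to $c^3>c^2+c+1$. Thus the factor per step in \eqref{new} is better than that in \eqref{old} whenever $c\ge2$. The bound \eqref{minimax} also takes advantage of known gaps in the spectrum, and for $\Sigma=\Lambda$ it gives termination within $2|\Lambda|$ steps.

The classical sharpness argument for conjugate gradients \cite{Green} shows that at most a factor two in the number of steps can still be gained. It is included for completeness.

\begin{prop}\label{lower}
Let $\Sigma$ have more than $n$ points, and suppose that the points $s_i$ of Lemma \ref{alt} lie in $\Lambda$, as they do when $\Sigma=\Lambda$. Then there is a consistent right-hand side such that $\|\E_n\|_F\ge\varepsilon_n(\Sigma)\|\E_0\|_F>0$ for every choice of real $\gamma_k$ in \eqref{hb}.
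\end{prop}

\begin{proof}
By Lagrange interpolation, $P(0)=\sum_ic_iP(s_i)$ whenever $\deg P\le n$, where the $c_i=\prod_{r\ne i}s_r/(s_r-s_i)$ alternate in sign. Taking for $P$ the minimizer gives $\varepsilon_n\sum_i|c_i|=1$. Let $\E_0$ have the coordinate $(\varepsilon_n|c_i|)^{1/2}$ along a unit eigentensor for each $s_i$, and put $\B=\A*(\X_0-\E_0)$. Then $\|\E_0\|_F=1$. By \eqref{err}, $\E_n=P(H)\E_0$ with $\deg P\le n$ and $P(0)=1$. The Cauchy--Schwarz inequality gives $\|\E_n\|_F\ge\varepsilon_n\sum_i|c_i||P(s_i)|\ge\varepsilon_n$.
\end{proof}

The value of $\sigma_{\min}$ is often unavailable. Suppose that only $L\ge\sigma_{\max}^2$ is known. A \emph{cycle of order $n$} means $2n$ steps of Algorithm \ref{alg} with
\[
t_j=L\sin^2\frac{j\pi}{2n+1},\qquad j=1,\dots,n.
\]
These are the zeros of a polynomial familiar from accelerated Landweber methods \cite{Hanke}. The order can be found by doubling. A \emph{stage} repeats cycles of one order, beginning with $n=1$. Let $\eta$ be the residual at the start of the stage. If the residual after its $m$th cycle has norm greater than $n2^{-m}\|\eta\|_F$, a new stage of order $2n$ starts from the current iterate.

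\begin{theorem}\label{free}
Let $L\ge\sigma_{\max}^2$ and $\kappa=L/\sigma_{\min}^2$.
\begin{enumerate}
\item[(i)] If $\E_0=\A^T*\mathcal W$, one cycle of order $n$ gives $\|\E_{2n}\|_F\le\sqrt L\,\|\mathcal W\|_F/(2n+1)$.
\item[(ii)] For every $\epsilon\in(0,1)$, the doubling scheme reaches $\|\E_k\|_F\le\epsilon\|\E_0\|_F$ at the end of a cycle with $k\le8\sqrt\kappa\,\lceil\log_2(2\kappa/\epsilon)\rceil$. This accuracy also holds at the end of every later cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\lambda=L\sin^2\phi$, the node polynomial is $p(\lambda)=\sin((2n+1)\phi)/((2n+1)\sin\phi)$. Hence Lemma \ref{touch} applies with
\[
\varphi(\lambda)=\min\Big\{1,\frac{\sqrt{L/\lambda}}{2n+1}\Big\},\qquad s_j=L\sin^2\frac{(j+1/2)\pi}{2n+1}.
\]
The tensors $\A*\V_i/\sqrt{\lambda_i}$ are orthonormal, so $\sum_i\langle\E_0,\V_i\rangle^2/\lambda_i\le\|\mathcal W\|_F^2$. Theorem \ref{comp} now gives (i).

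The same bound shows that a cycle never increases the error norm, and at least halves it if $n\ge\sqrt\kappa$. In that case the residual after $m$ cycles has norm at most $\sqrt\kappa\,2^{-m}\|\eta\|_F$, so the stage never ends. Thus every order used is below $2\sqrt\kappa$, and their sum is below $4\sqrt\kappa$. Put $m=\lceil\log_2(2\kappa/\epsilon)\rceil$. The first stage that continues past its $m$th cycle has, at that point, error at most $\sqrt\kappa\,n2^{-m}\|\E_0\|_F\le\epsilon\|\E_0\|_F$. Until then each stage has used at most $2nm$ steps, which proves (ii).
\end{proof}

Theorems \ref{main} and \ref{free} bound the error at the end of a list of nodes. Inside an increasing list, the error can grow exponentially in $n$. For Richardson's iteration this is cured by reordering the nodes \cite{LF,AGZ}, and low-discrepancy sequences of nodes were used in \cite{PZ}. Here the ordering must also withstand the increasing eigenvalue in \eqref{phi}. This is achieved by putting slightly more nodes near zero.

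Fix $0<\tau\le1/6$ and put $\nu=1/2+\tau$. Let $b$ be the least integer with $\delta:=2^{-b}\le\tau^2$, and let $u_*$ be the largest integer power of two with $4u_*\le\kappa^{-\nu}$. Partition $[0,1)$ into half-open \emph{cells}: one cell is $[0,u_*)$, and each interval $[2^{-i-1},2^{-i})\subset[u_*,1)$ is cut into $2^{b+1}$ equal cells. Write $u^+$ for the right endpoint of the cell containing $u$. Let $u_j$ be the van der Corput sequence, that is, $u_j=\sum_rd_r2^{-r-1}$ when $j=\sum_rd_r2^r$ in binary. The nodes are
\begin{equation}\label{vdc}
t_j=L\,\theta(u_j^+),\qquad\theta(u)=\min\{1,(4u)^{1/\nu}\}.
\end{equation}

\begin{theorem}\label{every}
Let $\Lambda\subset[\mu,L]$, $\kappa=L/\mu$ and $0<\tau\le1/6$. With the nodes \eqref{vdc}, every iterate of Algorithm \ref{alg} satisfies
\[
\|\X_k-\X_*\|_F\le(4\kappa)^s\exp\Big(-\frac{\lfloor k/2\rfloor}{6\kappa^{1/2+\tau}}\Big)\|\X_0-\X_*\|_F,
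\]
where $s=5(b+2)2^b$ depends only on $\tau$. For $\kappa\ge e^6$, $\tau=1/\ln\kappa$ and $0<\epsilon<1$, the relative error is therefore at most $\epsilon$ for all $k\ge C\sqrt\kappa\,(\ln^4\kappa+\ln(1/\epsilon))$, with an absolute constant $C$.
\end{theorem}

\begin{proof}
By scaling, assume $L=1$. Put
\[
\psi_\delta(x)=\ln(|1-x|+\delta x),\qquad g(u,\lambda)=\psi_\delta\Big(\frac{\lambda}{\theta(u^+)}\Big),\qquad\bar g(\lambda)=\int_0^1g(u,\lambda)\,du .
\]
Then $\ln|1-\lambda/t_j|\le g(u_j,\lambda)$. By Theorem \ref{comp}, it suffices to prove
\begin{align}
\bar g(\lambda)&\le-\kappa^{-\nu}/6&&(1/\kappa\le\lambda\le1),\label{mean}\\
\sum_{j=1}^n\big(g(u_j,\xi_j)-\bar g(\xi_j)\big)&\le s\ln(4\kappa)&&(0<\xi_1\le\dots\le\xi_n\le1).\label{disc}
\end{align}

\emph{Proof of \eqref{mean}.} Write $x=\lambda/\theta(u)$ and $x^+=\lambda/\theta(u^+)$. For $u\ge u_*$, one has $u/u^+\ge1-\delta/2$. Hence $(1-\delta)x\le x^+\le x$ and $g(u,\lambda)\le\psi_{2\delta}(x)$. For $u<u_*$, one has $x\ge x^+\ge1$. Since $\psi_\delta(x)-\ln x$ increases on $[1,\infty)$, it follows that $g(u,\lambda)\le\psi_{2\delta}(x)-\nu^{-1}\ln(u_*/u)$. Thus
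\[
\bar g(\lambda)\le\int_0^{1/4}\psi_{2\delta}\big(\lambda(4u)^{-1/\nu}\big)\,du+\frac34\psi_{2\delta}(\lambda)-\frac{u_*}\nu .
\]
On $[0,1]$, the function $\psi_{2\delta}$ is concave and nonpositive, and it vanishes at $0$. As $\nu\le2/3$,
\[
\int_{1/4}^\infty\psi_{2\delta}\big(\lambda(4u)^{-1/\nu}\big)\,du\ge\frac{\nu}{4(1-\nu)}\psi_{2\delta}(\lambda)\ge\frac34\psi_{2\delta}(\lambda).
\]
A change of variables now gives
\[
\bar g(\lambda)\le\frac{\lambda^\nu}4J-\frac{u_*}\nu,\qquad J=\int_0^\infty\psi_{2\delta}(x)\,\nu x^{-\nu-1}dx .
\]
Split $\psi_{2\delta}(x)=\ln|1-x|+\ln(1+y)$, with $y=2\delta x/|1-x|$. By partial integration and Euler's principal value integral, the first term contributes
\[
\mathrm{p.v.}\int_0^\infty\frac{x^{-\nu}}{x-1}\,dx=\pi\cot(\pi\nu)=-\pi\tan(\pi\tau)\le-\pi^2\tau
\]
to $J$. Using $\ln(1+y)\le y$, the second term contributes at most $8\delta$ on $(0,1/2)$ and $4\delta$ on $(2,\infty)$. On $[1/2,2]$, the bounds $\ln(1+y)\le\sqrt y$ and $\nu x^{-\nu-1/2}\le3/2$ give a contribution of at most $\frac32\sqrt{2\delta}\,(2+\sqrt2)<7.5\sqrt\delta$. Therefore
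\[
J\le-\pi^2\tau+12\tau^2+7.5\tau<0 .
\]
Since $u_*>\kappa^{-\nu}/8$ and $1/\nu\ge3/2$, this proves \eqref{mean}.

\emph{Proof of \eqref{disc}.} The point $u_j$ lies in a given dyadic interval of length $2^{-i}$ exactly when $j$ lies in a certain residue class modulo $2^i$. For a cell endpoint $u$, the interval $[0,u)$ is a disjoint union of at most $b+2$ dyadic intervals. Among any $N$ consecutive indices, the number with $u_j<u$ thus differs from $Nu$ by at most $b+2$. Summing over the jumps of a function $F$ that is constant on cells gives, as in Koksma's inequality \cite{KN},
\begin{equation}\label{kok}
\Big|\sum_{j=m}^n\Big(F(u_j)-\int_0^1F\Big)\Big|\le(b+2)\operatorname{Var}F .
\end{equation}
Since $g(u,0)=0$, the left side of \eqref{disc} equals
\[
\int_0^1\sum_{j:\,\xi_j>\lambda}\big(\partial_\lambda g(u_j,\lambda)-\bar g'(\lambda)\big)\,d\lambda .
\]
The indices in this sum are consecutive because the $\xi_j$ are nondecreasing, so \eqref{kok} applies.

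Apart from finitely many $\lambda$, one has $\partial_\lambda g=\chi(\lambda/\theta(u^+))/\lambda$, where $\chi(x)=x\psi_\delta'(x)$. The function $\chi$ decreases from $0$ to $1-1/\delta$ on $(0,1)$, where also $|\chi(x)|\le x/\delta$. It then jumps to $1+1/\delta$ and decreases to $1$. As $\theta(u^+)$ is monotone, the variation of $\partial_\lambda g$ in $u$ is at most $4/(\delta\lambda)$. For $\lambda<\theta(u_*)$, it is at most $1/(\delta\theta(u_*))$. Because $\theta(u_*)\ge1/(4\kappa)$, the integral is at most
\[
\frac{b+2}\delta\big(1+4\ln(4\kappa)\big)\le s\ln(4\kappa).
\]
This proves \eqref{disc}. For $\tau=1/\ln\kappa$, one has $\kappa^\nu=e\sqrt\kappa$ and $s=O(\ln^2\kappa\,\ln\ln\kappa)$, which gives the last assertion.
\end{proof}

\section{Examples}\label{s4}

The examples in this section are analytic. The exponent $s$ in Theorem \ref{every} is large, so the first example gives nodes with a weaker rate and a small transient. The other two examine the earlier choices of momentum.

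\begin{example}[a small transient]
Scale so that $L=1$, and put $R=1+\sqrt2$. Following the recursive pattern of the silver step sizes \cite{AP}, define lists of nodes by
\[
S_0=(1),\qquad S_{i+1}=(S_i,\ R^{1-i},\ S_i).
\]
With $x=R^i\lambda$, the list $S_i$ and each of its initial segments $P$ satisfy
\[
\Phi_{S_i}(\lambda)\le\frac1{1+x},\qquad\Phi_P(\lambda)\le\frac{2R^i}{1+x}.
\]
Both bounds are clear for $i=0$. If they hold for $i$, then
\[
\Phi_{S_{i+1}}(\lambda)\le\frac1{1+x}\sup_{y\ge x}\frac{|1-y/R|}{1+y}
\le\max\Big\{\frac{1-x/R}{(1+x)^2},\frac1{R(1+x)}\Big\}\le\frac1{1+Rx},
\]
since $(1-x/R)(1+Rx)=1+2x-x^2$. An initial segment of $S_{i+1}$ has the form $P$ or $(S_i,R^{1-i},P)$. In both cases, $|1-y/R|\le1+y$ gives the bound $2R^i/(1+x)\le2R^{i+1}/(1+Rx)$. This completes the induction.

Now repeat $S_i$, where $i\ge0$ is least with $R^i\ge\kappa$. By Theorem \ref{comp}, each pass at least halves the error. A pass takes fewer than $8\kappa^{\log_R2}\le8\kappa^{0.787}$ steps, and within it the error never exceeds $2\kappa$ times its starting value.
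\end{example}

\begin{example}[constant momentum]
Let $\mu=\sigma_{\min}^2<L=\sigma_{\max}^2$, with unit eigentensors $\V_\mu,\V_L$. Let $\gamma_k=\gamma\in[0,1)$, and assume $a:=(1+\gamma)\sqrt{1-q}\ge2\sqrt\gamma$, which holds for small $q$. The number $\bar\alpha=2(1+\gamma)/(L+\mu)$ satisfies
\[
\bar\alpha\mu=1+\gamma-a<1<1+\gamma+a=\bar\alpha L .
\]
Hence $\alpha(\V_\mu\pm y\V_L)=\bar\alpha$ for some $y>0$. If $r$ is the larger root of $r^2-ar+\gamma=0$, then $\E_k=r^k(\V_\mu+(-1)^ky\V_L)$, $k\ge-1$, solves \eqref{err}. From $(1-r^2)(1-\gamma^2/r^2)=(1+\gamma)^2q$ and $r^2\ge\gamma$, it follows that
\[
r^2\ge1-\frac{4q}{1-\gamma}.
\]
So, when arbitrary starting pairs $\X_{-1},\X_0$ are allowed, a fixed $\gamma$ does not change the order in $q$. For $\gamma=0$, one has $r^2=1-q$, and \eqref{old} is attained.
\end{example}

\begin{example}[the earlier adaptive rule can diverge]
The rule adopted in \cite{JSY} is
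\[
\gamma_k=-\alpha_k\frac{\langle\A^T*\eta_k,\X_k-\X_{k-1}\rangle}{\|\X_k-\X_{k-1}\|_F^2},
\]
started here with $\gamma_0=0$. It makes each step orthogonal to the previous one. Take $n_3=\ell=1$ and $H=\mathrm{diag}(Mh^4,1)$, where $h>0$ is small and $M\in[0.281,0.282]$. Put $c=\sqrt{1-h^2}$ and $\E_0=(1,Mch^3)$. Let $v_k=(h,c)$ for even $k$ and $v_k=(c,-h)$ for odd $k$. Since $H\E_0$ is parallel to $v_0$, the iteration is
\[
\E_{k+1}=\E_k-d_kv_k,\qquad d_k=\alpha_k\langle H\E_k,v_k\rangle,
\]
as long as no $d_k$ vanishes. Each step is homogeneous of degree one in the error.

Start at an even index from $(1,Yh^3)$, and put
\[
K=M/Y,\qquad Z=Y-K,\qquad K'=M/Z,\qquad F(Y)=Z-K'+K'^2 .
\]
The next four steps are listed below. Each term $ah^r$ with $r\ne0$ stands for $ah^r+O(h^{r+2})$, uniformly for $Y$ and $Z$ in compact sets avoiding zero.
\[
\begin{array}{c|c|c}
\alpha&d&\text{new error}\\\hline
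MY^{-2}h^{-2}&Kh&(1-Kh^2,\ -Kh)\\
1+MK^{-2}h^2&Kh^2&(1-2Kh^2,\ -Kh)\\
1+MK^{-2}h^2&-Kh&(1-Kh^2,\ Zh^3)\\
MZ^{-2}h^{-2}&(K'^2-K')h^2&\big(1-(2K+F(Y)-Y)h^2,\ F(Y)h^3\big)
\end{array}
\]
In the third row, the second coordinate $y$ becomes $y(1-c^2\alpha)+O(h^5)$.

Let $Y_0=M$ and $Y_{j+1}=F(Y_j)$. Then $K_0=1$ and $Y_1=M-1+M/(1-M)^2\in[-0.1755,-0.1709]$. On the whole interval of $M$, successive substitution gives
\begin{gather*}
K_1\le-1.601,\quad Z_1\ge1.425,\quad Y_2\ge1.266,\quad K_2\le0.223,\\
Z_2\ge1.043,\quad Y_3\ge0.845,\quad K_3\le0.334,\quad Z_3\ge0.511 .
\end{gather*}
Hence each $K_j'$ stays away from $0$ and $1$, the first sixteen steps are nonzero for small $h$, and $\sum_{j=0}^3K_j<-0.04$. Moreover, $Y_4=0.271\ldots<M$ at $M=0.281$, while $Y_4=0.367\ldots>M$ at $M=0.282$. For small $h$, the intermediate value theorem therefore gives an $M$ for which $\E_{16}=\beta\E_0$ exactly. For this $M$, one has $Y_4-Y_0=O(h^2)$, so
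\[
\beta=1-2h^2\sum_{j=0}^3K_j+O(h^4)>1 .
\]
By homogeneity, $\E_{16m}=\beta^m\E_0$ for all $m$. Thus the rule diverges for $\A=H^{1/2}$, $\B=-\A\E_0$ and $\X_0=0$.
\end{example}

\section{Conclusion}\label{s5}

The residual-based tensor Kaczmarz iteration can be accelerated without changing its step size. Given spectral bounds and in exact arithmetic, momentum on every second step reduces the iteration count from order $\kappa$ to order $\sqrt\kappa$. The resulting worst-case count is optimal up to a factor two among all momentum rules. At the price of logarithmic terms, either the lower spectral bound can be dispensed with or every iterate can be controlled. Whether the factor two can be removed, and how rounding errors affect the method, are not settled here.

\end{document}
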